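# Sharp limits for decorrelated tests in many-arm trials under covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For multi-arm trials under covariate-adaptive randomization, Zhai and Hu (2026a) whiten the treatment–control statistics and then apply Hochberg's procedure. Their transformation does not control the family-wise error rate strongly, and we determine how far any repair can go. Call a statistic, possibly nonlinear and randomized, a valid whitening if its true-null coordinates are independent standard normal under every configuration of effects. We work in the Gaussian limit experiment of the trial and let the number of arms $K$ grow with the correlation fixed. Suppose that at most $K^\gamma$ arms are effective, where $\gamma<1$, and that their standardized effects are $O(\sqrt{\log K})$. Then the Hochberg and Benjamini–Hochberg procedures, applied to any valid whitening, make a bounded number of true discoveries. This holds even when the Bonferroni test on the original statistics finds almost every effective arm. The bound is the solution of a packing problem for parabolas. A single whitening attains it for all such effect sequences, once the effects are multiplied by any constant greater than one. For equal effects the thresholds have a closed form. When a fixed fraction of the arms share an effect of order $\sqrt{\log K}$, the best count for Hochberg's procedure is an explicit multiple of $\log K/\log\log K$.

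## 1. Introduction

Dose-finding studies and platform trials compare several treatments with one control group. Sharing the control saves patients, but it makes the comparisons dependent. The dependence complicates multiplicity adjustment and makes simultaneous false positives more likely (Howard et al., 2018). It is therefore tempting to remove it before testing.

Zhai and Hu (2026a) take this route for generalized linear models (GLMs) under covariate-adaptive randomization (CAR), extending work on linear models such as Bugni et al. (2019). They correct the variance of the Wald statistics and multiply by the inverse square root of the correlation matrix. The result is asymptotically $\mathcal N(0,I)$ under the global null. They then test individual treatments by the procedure of Hochberg (1988). Their later work on survival endpoints keeps the dependence instead (Zhai and Hu, 2026b).

Several other decorrelation methods have been studied. Han et al. (2016) decouple studies with overlapping subjects. Dale et al. (2026) show that equal splitting is maximin efficient among partitions of a shared dataset. The closest work is that of Li and Fithian (2021), who identify fixed-X knockoffs (Barber and Candès, 2015) with whitening by added Gaussian noise. For comparisons with a control at correlation $\rho$, with equal effects at the Bonferroni threshold, they show that every such knockoff method makes $O(\rho^{-1}\log K)$ rejections in expectation. These results concern particular ways of creating independence. They do not say what an arbitrary nonlinear transformation can achieve.

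We answer this question for step-up tests in trials with many arms, and make three contributions.

1. We bound the number of true discoveries over all valid whitenings, for arbitrary sparse effects of order $\sqrt{\log K}$.
2. We construct one whitening that attains the bound, up to an arbitrarily small increase in the effects. It needs no knowledge of the number or sizes of the effects.
3. For any covariance matrix and dimension, we characterize the possible sets of p-values below a level $\tau<1/K$, up to an event of probability $K\tau$. This makes exact independence attainable as $K$ grows.

Section 2 reduces the trial to a Gaussian problem. Section 3 states the main results, Section 4 gives the construction, and Section 5 tabulates the thresholds. Section 6 concludes. All proofs are in the Supplementary Materials.

## 2. Decorrelated Tests under Generalized Linear Models

### 2.1 Framework and Notation

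A trial assigns $N$ patients to a control arm $0$ and treatment arms $1,\dots,K$. Let $T_{ij}$ indicate that patient $i$ is in arm $j$, and let $Z_i$ and $Y_i$ be the covariate and response.

**Assumption 1.** The $Z_i$ are i.i.d. with finite support. Assignments depend only on the covariates and on external randomization. The proportion of each stratum assigned to each arm tends in probability to $1/(K+1)$.

**Assumption 2.** Given covariates and assignments, the responses are independent. In arm $j$ and stratum $z$ they follow an exponential family with density proportional to $\exp[\{y\eta-\psi(\eta)\}/\phi]$, where
$$\eta=\delta_0+\beta^Tz+u_j/\sqrt N .$$
Each $\delta_0+\beta^Tz$ is interior to the natural parameter space, and $\psi''>0$.

Thus we use the canonical link and local alternatives $u=(u_0,\dots,u_K)$. Let $\sigma^2=\mathbb E\operatorname{Var}(Y\mid Z)$ at $u=0$. Let $\hat\nu(z)$ be the sample mean in stratum $z$ and $\hat\sigma^2$ the pooled within-stratum variance. Define
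$$X_{N,k}=\sqrt{\frac{K+1}{2N\hat\sigma^2}}\sum_{i=1}^N(T_{ik}-T_{i0})\{Y_i-\hat\nu(Z_i)\},\qquad \theta_k(u)=\frac{\sigma(u_k-u_0)}{\phi\sqrt{2(K+1)}} .$$
For fixed $K$, the vector $X_N$ converges in distribution to $\mathcal N(\theta(u),V)$, where $V$ has unit diagonal and off-diagonal entries $1/2$ (Section S1).

### 2.2 Control of the Family-wise Error Rate

Let $P_{(1)}\le\dots\le P_{(K)}$ be ordered p-values and fix $\alpha\in(0,1)$. Hochberg's procedure rejects the hypotheses up to the largest $j$ with $P_{(j)}\le\alpha/(K-j+1)$. The procedure of Benjamini and Hochberg (1995), abbreviated BH, uses $\alpha j/K$ instead. The rejection sets are nested:
$$\text{Bonferroni}\subseteq\text{Hochberg}\subseteq\text{BH}.$$

Hochberg's procedure controls the family-wise error rate strongly if the true-null p-values are independent and uniform under every configuration. The adjusted statistic $S_{adj}$ of Zhai and Hu (2026a) has this property under the global null, so their global Simes test is valid. It fails under partial nulls.

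**Proposition 1.** *Let Assumptions 1–2 hold with $K\ge2$ and within-stratum imbalances bounded in probability. If $\theta(u)=(0,d,0,\dots,0)$, then the first coordinate of $S_{adj}$ converges in distribution to*
$$\mathcal N\Big(-\frac{\sqrt2\,\{1-(K+1)^{-1/2}\}}{K}\,d,\ 1\Big).$$
*Hence the limiting probability that Hochberg's procedure rejects the true hypothesis $\theta_1=0$ tends to one as $d\to\infty$.*

For $K=2$, $\alpha=0.05$ and $d=3$, this probability is already about $0.14$.

### 2.3 Valid Whitenings

Suppose that we observe $X\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is known and positive definite. Write $\theta_B=(\theta_k)_{k\in B}$.

**Definition 1.** A *valid whitening* is a statistic $S\in\mathbb R^K$, computed from $X$ and independent randomization, such that $S_B\sim\mathcal N(0,I)$ whenever $\theta_B=0$. Its p-values are $P_k=2\Phi(-|S_k|)$.

Nothing is required of the non-null coordinates. For the trial, call a sequence $S_N$ of statistics *locally valid* if it converges in distribution under every $u$, and the coordinates with $u_k=u_0$ have limit $\mathcal N(0,I)$. Such statistics may use all the trial data.

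**Proposition 2.** *Let Assumptions 1–2 hold, fix $K$, and take $\Sigma=V$.*

*(a) For every locally valid $S_N$ there is a valid whitening $S$ such that, whenever $\sum_ju_j=0$, the limit law of $S_N$ is the law of $S$ under $\theta(u)$.*

*(b) For every valid whitening $S$ and $\lambda\in(0,1)$ there is a locally valid $S_N$ whose limit law under $u$ is the law of $S$ under $\lambda\theta(u)$.*

Every $\theta$ arises from some $u$ with $\sum_j u_j=0$. It therefore suffices to study the Gaussian problem.

## 3. Main Results

Fix $\rho\in(0,1)$ and put $\kappa=1-\rho$. Throughout this section,
$$\Sigma=\kappa I+\rho\mathbf 1\mathbf 1^T,\qquad L=\log K,\qquad K\to\infty .$$
Equal allocation gives $\rho=1/2$. Other values correspond to a control group $\kappa/\rho$ times as large as each treatment group.

An arm is *effective* if $\theta_k\ne0$. Let $s$ be the number of effective arms and $M$ the number of them that are rejected. We measure effects in units of $\sqrt{2L}$, following the calibration used by Donoho and Jin (2004). If all effects exceed $a\sqrt{2L}$ for some $a>1$, the Bonferroni test applied to $X$ has $M/s\to1$ in probability.

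### 3.1 Main Theorem

**Assumption 3.** $\max_k|\theta_k|=O(\sqrt L)$, and $s\le K^{\bar\gamma}$ for some $\bar\gamma<1$.

**Definition 2.** A *pattern of size $m$* is a list of triples $(a_i,\gamma_i,b_i)$, $i=1,\dots,m$, with $0\le\gamma_i<1$ and $b_i^2\le\kappa\gamma_i$.

It is *available* along a sequence of values of $K$ if there are disjoint nonempty sets $A_1,\dots,A_m$ of effective arms with
$$\max_{k\in A_i}\Big|\frac{\theta_k}{\sqrt{2L}}-a_i\Big|\to0,\qquad \frac{\log|A_i|}{L}\to\gamma_i .$$

It *fits* if
$$\sum_{i=1}^m\{g_i(c)\}_+\le\frac{c^2}{\rho}\ \text{ for all }c\in\mathbb R,\qquad\text{where }\ g_i(c)=1-\gamma_i+\frac{b_i^2-(a_i+b_i-c)^2}{\kappa}.\tag{3.1}$$

A triple describes one discovery. It is drawn from about $K^{\gamma_i}$ arms with effect $a_i$, and its own noise is $b_i$. Each discovery contributes a parabolic bump, and the bumps must stack under the parabola $c^2/\rho$. The variable $c$ is a possible error in the control mean, which would make null arms look as if they had effect $c$.

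**Theorem 1.** *Let $\theta=\theta^{(K)}$ satisfy Assumption 3, and fix $m\ge1$ and $\alpha\in(0,1)$.*

*(a) Apply BH or Hochberg's procedure to any sequence of valid whitenings. If $\limsup\mathbb P_\theta(M\ge m)>0$, then along some subsequence a fitting pattern of size $m$ is available.*

*(b) There is a sequence $S^*$ of valid whitenings, depending only on $K$ and $\rho$, with the following property. If a fitting pattern of size $m$ is available for $\theta$ along a sequence of values of $K$, then along that sequence the Bonferroni test applied to $S^*$ satisfies*
$$\mathbb P_{t\theta}(M\ge m)\to1\quad\text{for every }t>1 .$$

The two parts combine into an optimality statement. Suppose that some valid whitening, even one tailored to $\theta$, makes $m$ true discoveries with probability bounded away from zero. Then $S^*$ makes $m$ true discoveries with probability tending to one when the effects are increased by an arbitrarily small fixed percentage.

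### 3.2 Discoveries under Some Common Effect Profiles

**Equal effects.** Put $\lambda_m=1+(m-1)\rho$ and
$$a_m(\gamma)=\begin{cases}\sqrt{\lambda_m}-\sqrt{\kappa\gamma},&\gamma\le\kappa/\lambda_m,\\ \sqrt{m\rho(1-\gamma)},&\gamma\ge\kappa/\lambda_m.\end{cases}\tag{3.2}$$

**Corollary 1.** *Suppose that $s\ge m$, that $\log s/L\to\gamma\in[0,1)$, and that every effective arm has $\theta_k=a\sqrt{2L}$ with $a>0$.*

*(a) If $a<a_m(\gamma)$, then $\mathbb P(M\ge m)\to0$ for BH applied to any valid whitening.*

*(b) If $a>a_m(\gamma)$, then $\mathbb P(M\ge m)\to1$ for the Bonferroni test applied to $S^*$.*

**Graded effects.** Unequal effects allow more discoveries, because their bumps can be placed side by side. Put $D=4\rho\sqrt\kappa\,(1-\gamma)^{3/2}$.

**Corollary 2.** *Fix $\gamma\in(0,1)$ and $a>0$.*

*(a) Suppose that $s\le K^\gamma$ and $0\le\theta_k\le a\sqrt{2L}$ for all $k$. For BH applied to any valid whitening, $M\le(a+2)^3/D$ with probability tending to one. If only $|\theta_k|\le a\sqrt{2L}$ is assumed, twice this bound holds.*

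*(b) Suppose that $a>3$, $s=\lfloor K^\gamma\rfloor$ and $\theta_k=(k/s)\,a\sqrt{2L}$ for $k\le s$. For the Bonferroni test applied to $S^*$, $M\ge\lfloor(a-3)^3/D\rfloor$ with probability tending to one.*

For large $a$, the best count therefore grows like $a^2/\{\rho(1-\gamma)\}$ with equal effects and like $a^3/D$ with graded effects. Neither grows with $K$.

**Remark 1.** A linear whitening that treats the arms alike has the form $S=vX+\xi$, with independent noise $\xi\sim\mathcal N(0,I-v^2\Sigma)$. This requires $v^2\le1/\lambda_K$. Under Assumption 3 we then have $\|v\theta\|\to0$, so the law of $S$ approaches $\mathcal N(0,I)$ in total variation. Thus $S^*$ makes discoveries at a scale where such linear whitenings retain no signal.

### 3.3 Additional Results with a Fixed Fraction of Effective Arms

**Theorem 2.** *Suppose that $s/K\to\omega\in(0,1)$ and that every effective arm has $\theta_k=a\sqrt{2L}$ with $a>0$. Fix $\varepsilon\in(0,1)$ and put*
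$$m_K=\frac{a^2\log K}{\rho\log\log K}.$$
*For Hochberg's procedure applied to any sequence of valid whitenings, $\mathbb P\{M\ge(1+\varepsilon)m_K\}\to0$. For some sequence of valid whitenings, depending on $a$, $s$ and $\varepsilon$, it satisfies $\mathbb P\{M\ge(1-\varepsilon)m_K\}\to1$.*

**Remark 2.** The impossibility statements in Theorems 1 and 2 use only that the true-null p-values are independent and stochastically at least as large as uniform. Conservative p-values therefore do not escape them.

## 4. Constructing Valid Whitenings

We first allow any positive definite $\Sigma$. For $B\subseteq\{1,\dots,K\}$ and bounded measurable $f$, define
$$E_Bf(x)=\mathbb Ef\{x+\Sigma_{\cdot B}\Sigma_{BB}^{-1}(\xi-x_B)\},\qquad \xi\sim\mathcal N(0,\Sigma_{BB}),$$
with $E_\emptyset f=f$. The argument of $f$ has $B$-coordinates equal to $\xi$.

When $\theta_B=0$, the vector $X_B$ is independent of the residual $X_{B^c}-\Sigma_{B^cB}\Sigma_{BB}^{-1}X_B$, and $E_Bf(X)$ is the conditional expectation of $f(X)$ given that residual. In particular,
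$$\mathbb E_\theta f(X)=\mathbb E_\theta E_Bf(X)\quad\text{whenever }\theta_B=0.\tag{4.1}$$
Conditioning on this residual is classical. Fithian and Lei (2022) use it for single hypotheses in multiple testing.

Let $C$ be a set of arms chosen from $X$, possibly at random, and put $c_B(x)=\mathbb P(B\subseteq C\mid X=x)$. Call $C$ *$\tau$-thin* if
$$E_Bc_B\le\tau^{|B|}\quad\text{almost everywhere, for every }B .$$

**Theorem 3.** *Let $\Sigma$ be positive definite and $0<\tau<1/K$.*

*(a) For every valid whitening, the set $\{k:P_k\le\tau\}$ is $\tau$-thin.*

*(b) For every $\tau$-thin $C$ there is a valid whitening such that $\{k:P_k\le\tau\}=C$ with conditional probability at least $1-K\tau$, given any value of $X$.*

Part (b) turns $2^K$ inequalities into exact independence under all null configurations at once. Its cost depends on the dimension only through $K\tau$.

Now return to the equicorrelated $\Sigma$, take $K\ge3$, and set
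$$\tau=\frac1{KL},\qquad q(y)=\frac{\sqrt{2\pi\kappa}}{\pi(1+y^2)},$$
$$Q_B(x)=\frac12x_B^T\Sigma_{BB}^{-1}x_B=\frac12\min_z\Big\{\frac1\kappa\sum_{k\in B}(x_k-z)^2+\frac{z^2}{\rho}\Big\}.$$
The statistic $S^*$ is obtained as follows.

**Step 1.** Place arm $k$ in bin $j(k)=\lfloor X_k\rfloor$, and let $n_j$ be the number of arms in bin $j$.

**Step 2.** A *plan* is a collection of integers $0\le\ell_j\le n_j$. It is *admissible* if every nonempty set $B$ with at most $\ell_j$ arms in each bin $j$ satisfies
$$\prod_{k\in B}\frac{\ell_{j(k)}}{n_{j(k)}}\le e^{Q_B(X)}\prod_{k\in B}\tau q(X_k).\tag{4.2}$$
The zero plan is admissible. Choose an admissible plan maximizing $\sum_j\ell_j$, with ties broken lexicographically.

**Step 3.** Independently in each bin $j$, select $\ell_j$ arms uniformly at random. Let $C^*$ be the selected set.

**Step 4.** Apply Theorem 3(b) to $C^*$, which is shown to be $\tau$-thin in Section S4.

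## 5. Numerical Values of the Thresholds

Table 1 evaluates (3.2) for equal allocation. The entries are limiting sample sizes needed for $m$ true discoveries. They are relative to the sample size above which the Bonferroni test on $X$ finds almost all effective arms.

**Table 1.** Values of $a_m(\gamma)^2$ for $\rho=1/2$.

| $\gamma$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $0$ | 1.000 | 1.500 | 2.000 | 2.500 | 3.000 |
| $1/4$ | 0.418 | 0.759 | 1.125 | 1.500 | 1.875 |
| $1/2$ | 0.250 | 0.500 | 0.750 | 1.000 | 1.250 |

For example, take $K^{1/4}$ effective arms and $a^2=1.1$. The original statistics find almost all of them. With probability tending to one, the best valid whitening finds exactly two.

## 6. Discussion

The whitening step of Zhai and Hu (2026a) can be made valid. With many arms and sparse effects at the Bonferroni scale, however, even its best replacement keeps only a bounded number of discoveries. The practical course is to keep their variance correction under the global null and leave the correlation in place. In the Gaussian model, $X$ can be analyzed by the method of Dunnett (1955), or by Hochberg's procedure, which is valid for this correlation structure (Sarkar, 1998).

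Our results have several limits. They apply to the GLM trial under local alternatives, with $N\to\infty$ first and then $K\to\infty$. The correlation is fixed, which excludes square-root allocation to the control. The constructions are randomized benchmarks and are not proposed for use in trials. Our bounds cover the stated step-up procedures but not the knockoff filter, which uses side information. Finally, we do not require the null p-values to be independent of the non-null ones. The impossibility results hold under that stronger requirement too, but we have not shown that they remain sharp.

## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

Let $\nu(z)$ be the stratum mean at $u=0$, and put
$$G_{N,j}=\sqrt{\frac{K+1}{N\sigma^2}}\sum_iT_{ij}\{Y_i-\nu(Z_i)\},\qquad \mu_j=\frac{\sigma u_j}{\phi\sqrt{K+1}} .$$
Under $u=0$, the central limit theorem conditional on covariates and assignments gives $G_N\Rightarrow\mathcal N(0,I_{K+1})$. Since $\sigma^2=\phi\,\mathbb E\psi''(\delta_0+\beta^TZ)$, a Taylor expansion shows that the log-likelihood ratio of $u$ to $0$ is
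$$\mu^TG_N-\tfrac12\|\mu\|^2+o_p(1).$$

We have $\hat\nu-\nu=O_p(N^{-1/2})$ and $\hat\sigma\to\sigma$ in probability, and the imbalances are $o_p(N)$. Hence
$$X_{N,k}=(G_{N,k}-G_{N,0})/\sqrt2+o_p(1).$$
Le Cam's third lemma gives $X_N\Rightarrow\mathcal N(\theta(u),V)$ under $u$.

*Proof of Proposition 1.* Let $h$ be the inverse link and $\hat\delta_k=h^{-1}(\bar Y_k)-h^{-1}(\bar Y_0)$. The statistic of Zhai and Hu (2026a) is
$$S_{adj}=\frac{\sqrt N\,h'\{h^{-1}(\bar Y)\}}{\sqrt{2(K+1)\hat\sigma^2}}\,V^{-1/2}\hat\delta .$$
With bounded imbalances, the delta method gives $S_{adj}=V^{-1/2}X_N+o_p(1)$ under $u=0$, and hence under $u$ by contiguity. Since $V=(I+\mathbf 1\mathbf 1^T)/2$,
$$V^{-1/2}=\sqrt2\Big[I-\frac{1-(K+1)^{-1/2}}{K}\mathbf 1\mathbf 1^T\Big].$$
This gives the stated limit. Hochberg's procedure rejects the first hypothesis whenever $P_1\le\alpha/K$. ∎

*Proof of Proposition 2.* (a) If $\sum_ju_j=0$, the log-likelihood ratio equals
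$$\theta^TV^{-1}X_N-\tfrac12\theta^TV^{-1}\theta+o_p(1).$$
So these experiments converge to $\{\mathcal N(\theta,V)\}$. We use the asymptotic representation theorem (van der Vaart, 1998, Theorems 9.3 and 9.4). It states that a statistic converging in law under every parameter has the same limit laws as some randomized statistic in the limit experiment. Local validity makes that statistic a valid whitening. Its laws are all equivalent to $\mathcal N(0,I)$, so the rejection probabilities of the step-up procedures also converge.

(b) Apply $S$ to $\lambda X_N+\sqrt{1-\lambda^2}\,\xi$, with independent $\xi\sim\mathcal N(0,V)$. The density of this vector at each point is the expectation of a bounded continuous function of $X_N$. It therefore converges pointwise to the density of $\mathcal N(\lambda\theta,V)$. Scheffé's lemma gives convergence in total variation, which is preserved by applying $S$. ∎

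### S2. Proof of Theorem 3

(a) If $\theta_B=0$, validity and (4.1) give $\mathbb E_\theta E_Bc_B(X)=\tau^{|B|}$. The bounded function $E_Bc_B$ depends only on the residual. The residual is Gaussian with fixed nonsingular covariance and unrestricted mean $\theta_{B^c}$. By completeness, $E_Bc_B=\tau^{|B|}$ almost everywhere.

(b) Put $\zeta=K\tau$ and define
$$e_B(x)=\min\{E_Bc_B(x),\tau^{|B|}\},\qquad r_B(x)=\frac{\tau^{|B|}-(1-\zeta)e_B(x)}{\zeta}.$$
Then $r_\emptyset=1$ and $\tau^{|B|}\le r_B\le\tau^{|B|}/\zeta$. Consequently
$$\sum_{k\notin B}r_{B\cup\{k\}}\le\frac{K\tau^{|B|+1}}{\zeta}=\tau^{|B|}\le r_B.\tag{S.1}$$

For a set $H$, let $v_n$ be the sum of $r_B$ over all $B\supseteq H$ with $|B\setminus H|=n$. Summing (S.1) over these $B$ gives $(n+1)v_{n+1}\le v_n$. Therefore
$$w_H=\sum_{B\supseteq H}(-1)^{|B\setminus H|}r_B=v_0-v_1+v_2-\cdots\ge0 .$$
Möbius inversion gives $\sum_{H\supseteq B}w_H=r_B$. Taking $B=\emptyset$ shows that $w(x)$ is a probability distribution on sets of arms.

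Given $X=x$, let $C'=C$ with probability $1-\zeta$, and otherwise draw $C'$ from $w(x)$. Then
$$\mathbb P(B\subseteq C'\mid X=x)=\tau^{|B|}+(1-\zeta)\{c_B(x)-e_B(x)\}.$$
By thinness and (4.1), this has mean $\tau^{|B|}$ whenever $\theta_B=0$. Product moments determine the joint law of binary variables. Hence, under every $\theta$, the indicators $1\{k\in C'\}$ of the null arms are i.i.d. Bernoulli$(\tau)$.

Finally, given $C'$, draw the $S_k$ independently from $\mathcal N(0,1)$, conditioned on $P_k\le\tau$ if $k\in C'$ and on $P_k>\tau$ otherwise. The null coordinates are then i.i.d. standard normal, and $\{k:P_k\le\tau\}=C'$. ∎

We will also use the following consequence of (4.1). If $C$ is $\tau$-thin, then
$$\mathbb P_\theta(C\text{ contains a null arm})\le K\tau.\tag{S.2}$$

### S3. Proof of Theorem 1(a)

Write $X_k=U+W_k$, where $U\sim\mathcal N(0,\rho)$ and the $W_k\sim\mathcal N(\theta_k,\kappa)$ are all independent. The event
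$$\mathcal G=\Big\{|U|\le L^{1/4},\ \max_k|W_k-\theta_k|\le2\sqrt L\Big\}$$
has probability tending to one. For a set $B$ and a real number $z$, put
$$\Lambda_{B,z}=\frac{(U+z)^2-U^2}{2\rho}+\sum_{k\in B}\frac{(W_k-z)^2-(W_k-\theta_k)^2}{2\kappa}.$$

**Lemma 1.** *Let $S$ be a valid whitening, and let $F$ be an event determined by the p-values $(P_k)_{k\in B}$. Let $p(F)$ be its probability when these are independent and uniform. Then, for every real $y$,*
$$\mathbb P_\theta(F\cap\{\Lambda_{B,z}\le y\})\le e^{y}p(F).$$

*Proof.* Let $\mathbb P'$ change the mean of $U$ to $-z$ and the means of $W_k$, $k\in B$, to $z$. Under $\mathbb P'$, the vector $X$ is Gaussian with covariance $\Sigma$ and with mean zero on $B$. Hence $\mathbb P'(F)=p(F)$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P'$ is $e^{\Lambda_{B,z}}$. ∎

It suffices to treat BH. Let $R$ be its number of rejections. Constants $C_1,C_2,\dots$ are positive and do not depend on $K$.

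**Step 1: $R<L$ with probability tending to one.** Put $\alpha'=(1+\alpha)/2$. If $R=j$, then at least $j$ p-values are at most $\alpha j/K$. So either at least $\alpha'j$ of them belong to null arms, or at least $(1-\alpha')j$ belong to effective arms.

The null count is binomial with mean at most $\alpha j$. By Chernoff's bound the first event has probability at most $e^{-C_1j}$. The sum of these bounds over $j\ge L$ tends to zero.

Consider the second event. On $\mathcal G$, all $W_k$ lie in a fixed family of at most $C_2\sqrt L$ intervals $[z,z+1)$, with $|z|\le C_2\sqrt L$. Put
$$n=\big\lceil(1-\alpha')j/(C_2\sqrt L)\big\rceil .$$
One interval must contain the values $W_k$ of a set $B$ of $n$ effective arms whose p-values are all at most $\alpha j/K$. For this $B$ and $z$ we have $\Lambda_{B,z}\le C_3L+n/(2\kappa)$.

There are at most $(es/n)^n$ choices of $B$. By Lemma 1, the probability for a given $j$ and $z$ is at most
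$$K^{C_3}\Big(e^{1+1/(2\kappa)}\frac{s\alpha j}{nK}\Big)^n\le K^{C_3}\Big(\frac{C_4s\sqrt L}{K}\Big)^n\le K^{C_3-n(1-\bar\gamma)/2}$$
for large $K$. When $j\ge L$, we have $n\ge C_5\sqrt L$. The sum over $z$ and $L\le j\le K$ therefore tends to zero.

Thus, with probability tending to one, every rejected p-value is at most $\tau_1=\alpha L/K$.

**Step 2: extracting a pattern.** Pass to a subsequence on which $\mathbb P_\theta(M\ge m)$ is bounded away from zero. Give each effective arm the label $(\lfloor\theta_k\rfloor,\lfloor W_k-\theta_k\rfloor)$. On $\mathcal G$ there are $O(L)$ possible labels, and so $O(L^m)$ lists of $m$ labels.

Hence there is a deterministic list $(y_i,v_i)_{i\le m}$, depending on $K$, for which the following event $\mathcal E$ has probability at least $K^{-o(1)}$:

> $\mathcal G$ occurs, and there are distinct effective arms $k_1,\dots,k_m$ such that $k_i$ has label $(y_i,v_i)$ and $P_{k_i}\le\tau_1$.

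Let $H_i$ be the set of effective arms with $\lfloor\theta_k\rfloor=y_i$. Along a further subsequence,
$$\frac{y_i}{\sqrt{2L}}\to a_i,\qquad\frac{v_i}{\sqrt{2L}}\to b_i,\qquad\frac{\log|H_i|}{L}\to\gamma_i\in[0,\bar\gamma].$$
A union bound over $H_i$ gives $\mathbb P(\mathcal E)\le K^{\gamma_i-b_i^2/\kappa+o(1)}$. Therefore $b_i^2\le\kappa\gamma_i$.

Any two of the $H_i$ are equal or disjoint. A set occurring $l$ times has at least $l$ elements, since $\mathbb P(\mathcal E)>0$. Splitting it into $l$ nearly equal parts shows that the pattern $(a_i,\gamma_i,b_i)_{i\le m}$ is available.

**Step 3: the pattern fits.** Fix $c\in\mathbb R$ and a nonempty $J\subseteq\{1,\dots,m\}$. Put $z=c\sqrt{2L}$. Suppose that $\mathcal G$ occurs and that $B=\{k_i:i\in J\}$ has the prescribed labels. Then, uniformly in $B$,
$$\frac{\Lambda_{B,z}}{L}=\frac{c^2}{\rho}+\sum_{i\in J}\frac{(a_i+b_i-c)^2-b_i^2}{\kappa}+o(1)=\frac{c^2}{\rho}+\sum_{i\in J}\{1-\gamma_i-g_i(c)\}+o(1).$$
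There are at most $K^{\sum_J\gamma_i+o(1)}$ choices of these arms, and $\tau_1^{|J|}=K^{-|J|+o(1)}$. Lemma 1 gives
$$K^{-o(1)}\le\mathbb P(\mathcal E)\le K^{c^2/\rho-\sum_Jg_i(c)+o(1)} .$$
Thus $\sum_Jg_i(c)\le c^2/\rho$ for every $J$ and $c$, which is (3.1). ∎

### S4. Proof of Theorem 1(b)

**Step 1: $C^*$ is thin.** We have $c_B(x)=0$ unless $B$ has at most $\ell_j$ arms in each bin. In that case, sampling without replacement and (4.2) give
$$c_B(x)\le\prod_{k\in B}\frac{\ell_{j(k)}}{n_{j(k)}}\le e^{Q_B(x)}\prod_{k\in B}\tau q(x_k).$$
The last expression depends only on $x_B$. Since $\det\Sigma_{BB}\ge\kappa^{|B|}$, the density of $\mathcal N(0,\Sigma_{BB})$ is at most $(2\pi\kappa)^{-|B|/2}e^{-Q_B}$. Also $\int q=\sqrt{2\pi\kappa}$. Hence $E_Bc_B\le\tau^{|B|}$.

Now $K\tau=1/L\to0$, and $\tau\le\alpha/K$ for large $K$. By Theorem 3 and (S.2), with probability tending to one $C^*$ contains only effective arms and the Bonferroni test rejects all of them. It remains to show that, under $t\theta$, an admissible plan of size $m$ exists with probability tending to one.

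**Step 2: a strict inequality.** Take an available fitting pattern. Since $g_i(a_i)=1-\gamma_i>0$, condition (3.1) implies $a_i\ne0$. Put
$$x_i=ta_i+\frac{b_i}{t},\qquad p_i=\gamma_i-\frac{b_i^2}{t^2\kappa},\qquad \varepsilon=(t^2-1)\min_ia_i^2>0 .$$
Expanding the square gives
$$p_i+\frac{(x_i-tc)^2}{\kappa}=1-g_i(c)+(t^2-1)\frac{(a_i-c)^2}{\kappa}.$$
Moreover, $(a_i-c)^2/\kappa+c^2/\rho\ge a_i^2$. Summing over a nonempty $J$ and using (3.1), we obtain
$$\sum_{i\in J}p_i+\min_{c'}\Big\{\sum_{i\in J}\frac{(x_i-c')^2}{\kappa}+\frac{c'^2}{\rho}\Big\}\ge|J|+\varepsilon.\tag{S.3}$$

**Step 3: populated bins.** Fix $\delta>0$, and write $X_k=U+W_k$ with $W_k\sim\mathcal N(t\theta_k,\kappa)$. We claim that, with probability tending to one, at least $\max(1,K^{p_i-\delta})$ arms of $A_i$ satisfy
$$\big|X_k/\sqrt{2L}-x_i\big|\le\delta .$$

If $\gamma_i=0$, then $b_i=p_i=0$, and any one arm of $A_i$ suffices.

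If $\gamma_i>0$, then $p_i>0$ because $t>1$. Count the $k\in A_i$ for which $(W_k-t\theta_k)/\sqrt{2L}$ is within $\delta/2$ of $b_i/t$. This count is binomial with mean at least $K^{p_i-o(1)}\to\infty$. The claim follows from Chebyshev's inequality, availability and $U=O_p(1)$.

These arms occupy $O(\sqrt L)$ bins. So, for large $K$, some bin $j_i$ contains at least $\max(1,K^{p_i-2\delta})$ of them. Set $\ell_j=\#\{i:j_i=j\}$. Since the $A_i$ are disjoint, $\ell_j\le n_j$. This defines a plan of size $m$.

**Step 4: admissibility.** Let $B$ be nonempty with at most $\ell_j$ arms in each bin. Match its arms to distinct indices $i$ having the same bin, and let $J$ be the set of these indices. For large $K$, an arm $k$ matched to $i$ satisfies $|X_k/\sqrt{2L}-x_i|\le2\delta$.

The minimum in (S.3) is a fixed quadratic form in $(x_i)_{i\in J}$. Therefore
$$Q_B(X)/L\ge|J|+\varepsilon-\sum_{i\in J}p_i-O(\delta),$$
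where the implied constant depends only on the pattern, $t$ and $\rho$. We also have
$$\prod_{k\in B}\tau q(X_k)=K^{-|J|-o(1)},\qquad\prod_{k\in B}\frac{\ell_{j(k)}}{n_{j(k)}}\le m^mK^{-\sum_Jp_i+2m\delta}.$$
For small enough $\delta$ and large $K$, inequality (4.2) holds for all such $B$. Hence $|C^*|\ge m$ with probability tending to one. ∎

### S5. Proofs of the Corollaries

*Proof of Corollary 1.* An available pattern has $a_i=a$ and $\gamma_i\le\gamma$. Suppose that it fits, and let $b$ be the average of the $b_i$, so that $b^2\le\kappa\gamma$. Each $g_i$ is linear in $b_i$. Hence (3.1) implies
$$m\Big\{1-\gamma+\frac{b^2-(a+b-c)^2}{\kappa}\Big\}\le\frac{c^2}{\rho}\quad\text{for all }c .$$
Since $\min_c\{m(x-c)^2/\kappa+c^2/\rho\}=mx^2/\lambda_m$, this is equivalent to
$$\gamma-\frac{b^2}{\kappa}+\frac{(a+b)^2}{\lambda_m}\ge1.\tag{S.4}$$
Conversely, if (S.4) holds with $b^2\le\kappa\gamma$, then $m$ copies of $(a,\gamma,b)$ form an available fitting pattern.

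The left side of (S.4) is concave in $b$. Its constrained maximizer is $b=\min\{a\kappa/(m\rho),\sqrt{\kappa\gamma}\}$, and the maximum is
$$\gamma+\frac{a^2}{m\rho}\quad\text{if }a\le m\rho\sqrt{\gamma/\kappa},\qquad\frac{(a+\sqrt{\kappa\gamma})^2}{\lambda_m}\quad\text{otherwise}.$$
This function of $a$ is continuous and strictly increasing. It equals $\gamma\lambda_m/\kappa$ at the junction, and so equals one at $a=a_m(\gamma)$.

Part (a) now follows from Theorem 1(a). For part (b), apply Theorem 1(b) to $\theta/t$ with $t=a/a_m(\gamma)$. ∎

*Proof of Corollary 2.* (a) In an available fitting pattern, $(g_i)_+$ has height
$$h_i=1-\gamma_i+b_i^2/\kappa\in[1-\gamma,1]$$
and area $\frac43\sqrt\kappa\,h_i^{3/2}$. It is positive on an interval of length at most $2$, which contains $a_i\in[0,a]$ and excludes $0$. This interval lies in $(0,a+2)$. Integrating (3.1) gives
$$m\cdot\tfrac43\sqrt\kappa\,(1-\gamma)^{3/2}\le\frac{(a+2)^3}{3\rho}.$$
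Now apply Theorem 1(a). For effects of either sign, integrate over $(-a-2,a+2)$.

(b) Let $f(y)=(1-\gamma-y^2/\kappa)_+$. It has half-width $w=\sqrt{\kappa(1-\gamma)}<1$, integral $D/(3\rho)$ and total variation at most $2$. Put
$$F(x)=(x-w-2)_+^3/D,\qquad m=\lfloor(a-3)^3/D\rfloor .$$
We may assume $m\ge1$. Define $a_i$ by $F(a_i)=i$. Since $a_m\le a-1+w<a$, we can choose $t>1$ with $a_m\le a/t$. The pattern $(a_i,\gamma,0)_{i\le m}$ is available for $\theta/t$, and $(g_i(c))_+=f(c-a_i)$.

For $c\le2$, all these terms vanish. For $c>2$, integration by parts gives
$$\sum_{i\le m}f(c-a_i)\le\int f(c-x)\,d\lfloor F(x)\rfloor\le\int f(c-x)F'(x)\,dx+2\le\frac{(c-2)^2}{\rho}+2\le\frac{c^2}{\rho}.$$
The third inequality uses $F'(x)\le3(c-2)^2/D$ for $x\le c+w$. The pattern fits, and Theorem 1(b) applies. ∎

### S6. Proof of Theorem 2

*Impossibility.* Hochberg's procedure rejects only p-values that are at most $\alpha$. With probability tending to one, at least $(1-\omega)(1-\alpha)K/2$ null p-values exceed $\alpha$. Every rejected p-value is then at most $C_6/K$, for a constant $C_6$.

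Let $B$ be the set of effective arms and $m=\lceil(1+\varepsilon)m_K\rceil$. Let $F$ be the event that at least $m$ arms in $B$ have $P_k\le C_6/K$. Then
$$p(F)\le C_6^m/m!=K^{-(1+\varepsilon)a^2/\rho+o(1)} .$$
Take $z=a\sqrt{2L}$ in Lemma 1. The sum in $\Lambda_{B,z}$ vanishes, so $\Lambda_{B,z}=\{a^2/\rho+o(1)\}L$ on $\mathcal G$. Hence $\mathbb P_\theta(F\cap\mathcal G)\to0$.

*Attainment.* Put
$$\tau=\frac1{K\log L},\qquad m=\lceil(1-\varepsilon)m_K\rceil,\qquad y=(1-\varepsilon/4)\,a\sqrt{2L}.$$
If at least $s/2$ arms have $X_k\ge y$, let $C$ be a uniformly chosen set of $m$ of them. Otherwise let $C$ be empty.

If $|B|>m$, then $c_B=0$. If $1\le|B|=j\le m$, then
$$c_B(x)\le(2m/s)^j\,1\Big\{\sum_{k\in B}x_k\ge jy\Big\}.$$
Under $\mathcal N(0,\Sigma_{BB})$ the sum has variance $j\lambda_j\le j\lambda_m$. Therefore
$$E_Bc_B\le\Big(\frac{2m}{s}\,e^{-y^2/(2\lambda_m)}\Big)^j .$$
Here
$$\frac{2m}{s\tau}=L^{1+o(1)},\qquad\frac{y^2}{2\lambda_m}=\Big\{\frac{(1-\varepsilon/4)^2}{1-\varepsilon}+o(1)\Big\}\log L .$$
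The constant in braces exceeds one, so $C$ is $\tau$-thin for large $K$.

Each effective arm exceeds $y$ with probability tending to one. By Markov's inequality, $|C|=m$ with probability tending to one. Since $K\tau\to0$, Theorem 3 and (S.2) give a valid whitening for which Hochberg's procedure rejects at least $m$ effective arms with probability tending to one. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43**, 2055–2085.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* **57**, 289–300.

Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quant. Econ.* **10**, 1747–1785.

Dale, R., Rodu, J., Currie, M. E. and Baiocchi, M. (2026). Data reuse and the long shadow of error: splitting, subsampling, and prospectively managing inferential errors. arXiv:2604.07580.

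Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *J. Amer. Statist. Assoc.* **50**, 1096–1121.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50**, 3091–3118.

Han, B., Duong, D., Sul, J. H., de Bakker, P. I. W., Eskin, E. and Raychaudhuri, S. (2016). A general framework for meta-analyzing dependent studies with overlapping subjects in association mapping. *Hum. Mol. Genet.* **25**, 1857–1866.

Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika* **75**, 800–802.

Howard, D. R., Brown, J. M., Todd, S. and Gregory, W. M. (2018). Recommendations on multiple testing adjustment in multi-arm trials with a shared control group. *Stat. Methods Med. Res.* **27**, 1513–1530.

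Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Sarkar, S. K. (1998). Some probability inequalities for ordered MTP₂ random variables: a proof of the Simes conjecture. *Ann. Statist.* **26**, 494–504.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhai, G. and Hu, F. (2026a). Valid test for multi-arm trials with generalized linear models under covariate-adaptive randomization. arXiv:2608.25272.

Zhai, G. and Hu, F. (2026b). Strong simultaneous inference for restricted mean survival time processes in multi-arm trials under covariate-adaptive randomization. arXiv:2610.27466.
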